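# STON'R Revisited: A Short Proof of Convergence to Local Minimax Equilibrium in Nonconvex-Nonconcave Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daskalakis, Golowich, Skoulakis and Zampetakis introduced STay-ON-the-Ridge (STON'R), a second-order dynamics for nonconvex-nonconcave min-max optimization. Their main theorem states that, under three nondegeneracy assumptions, it solves a smooth variational inequality on the cube within a time bounded in terms of the parameters of the problem.

We give a short, self-contained proof. We write the direction of motion as a vector of cofactors and list the curves that the dynamics could follow through a given point. There are at most two, and when there are two, one arrives and the other leaves. Hence the trajectory never meets itself, and a change of variables bounds its length explicitly.

## 1 Introduction

Zero-sum games and adversarial learning lead to problems of the form $\min_\theta\max_\omega f(\theta,\omega)$. If $f$ is not convex-concave, a saddle point need not exist. One then looks for an *$(\varepsilon,\delta)$-local min-max equilibrium* [DSZ21], where neither player can gain $\varepsilon$ by a feasible move of length at most $\delta$. Standard gradient methods can be trapped by limit cycles and never find such a point [HMC21].

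Daskalakis, Golowich, Skoulakis and Zampetakis [DGSZ22] designed STON'R to avoid this behavior. It enforces the first-order conditions one coordinate at a time, backtracking when necessary. Van der Heyden [VdH80] had used a scheme of the same kind for linear complementarity problems. Kosohorská, Kroupa and Votroubek [KKV26] recently applied STON'R to multiplayer games, relying on the original analysis. We know of no other proof of its convergence.

That analysis rests on the path argument of Lemke and Howson [LH64]. The principle is simple, but verifying its hypotheses takes thirteen lemmas and five appendices [DGSZ22, Appendices D–H]. (All our references are to the arXiv version of October 2022.) This suggests a question: *can the convergence of STON'R be read directly from the geometry of its curves?*

### 1.1 Our Contribution

**We prove the main theorem of [DGSZ22], including its uniform time bound, from four short lemmas (Theorem 1).** Beyond linear algebra and compactness, we use only Taylor's formula, the Picard–Lindelöf theorem and change of variables on the line. Table 1 shows where the savings come from.

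| Task | [DGSZ22] | This paper |
|---|---|---|
| The flow is well posed | Sensitivity analysis of linear systems (Lemmas 11, 13) | The direction is a normalized polynomial in the Jacobian |
| Consecutive epochs are consistently oriented | Two chains of determinant inequalities (Lemmas 10, 12) | Substitution of a row, and one row swap |
| One successor, at most one predecessor, none at the origin | Separate case analyses (Lemmas 4–6, 8) | One list of the curves through a point |
| Epochs end, and total time is bounded | Packing balls along a curve (Lemmas 9, 14, 15) and counting pivots (Lemma 7) | One change of variables |

*Table 1: The two proofs compared.*

The last row also repairs a gap. The number of pivots is finite, but it cannot be bounded in terms of the parameters of the theorem (Example 2). We therefore bound the length of the trajectory without counting its pieces.

Several ingredients are borrowed. The path argument goes back to [LH64]. Its application to STON'R, the idea of recovering the epoch from the current point, and the use of Taylor's formula to separate zeros come from [DGSZ22]. Orienting paths by determinants and cofactors is classical in pivoting and homotopy methods [Sha74, ES76, GG78]. Measuring a curve by its intersections with hyperplanes is the idea behind the Cauchy–Crofton formula.

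## 2 Solution Concept

We write $[n]=\{1,\dots,n\}$, $S+j=S\cup\{j\}$ and $S-j=S\setminus\{j\}$. Let $K=[0,1]^n$, and let $V:K\to\mathbb R^n$ be a $\Lambda$-Lipschitz map whose Jacobian satisfies $\|J(x)-J(y)\|_F\le L\|x-y\|$. The submatrix of $J$ with rows $A$ and columns $B$ is $J_{A,B}$.

A point $x\in K$ is a *solution* of $\mathrm{VI}(V,K)$ if $V(x)^\top(y-x)\le0$ for all $y\in K$. (Section 2 of [DGSZ22] prints the opposite sign. Ours is the sign used by its Definition 1 and its algorithm.) Suppose $V=(-\nabla_\theta f,\nabla_\omega f)$. Then at a solution no player gains more than $\Lambda\delta^2/2$ by a move of length at most $\delta$, so solutions are local min-max equilibria.

**Definition 1.** Coordinate $j$ is *satisfied* at $x$ if $V_j(x)=0$, or $x_j=0$ and $V_j(x)<0$, or $x_j=1$ and $V_j(x)>0$.

Varying one $y_j$ at a time shows that $x$ is a solution exactly when all coordinates are satisfied.

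## 3 Description of STON'R and Main Result

### 3.1 STON'R: Detailed Description

The algorithm runs in *epochs*, labeled by pairs $(i,S)$ with $i\in[n]$ and $S\subseteq[i-1]$. All pairs below are of this form.

**Definition 2.** A vector $d\in\mathbb R^n$ is *tangent* for $(i,S)$ at $x$ if it is supported on $S+i$ and $\nabla V_s(x)^\top d=0$ for all $s\in S$. Form the square matrix with columns $\nabla V_s(x)$, $s\in S$, followed by $d$, keeping the rows in $S+i$ and listing indices in increasing order. The direction $D^i_S(x)$ is the unit tangent vector $d$ for which this matrix has determinant of sign $(-1)^{|S|}$.

**STON'R** [DGSZ22, Dynamics 2]. Begin at $x=0$ in epoch $(1,\emptyset)$. As long as $x$ is not a solution, follow $\dot x=D^i_S(x)$ until one of the rules below applies, and use the first applicable rule to choose the next epoch.

1. *Good exit.* Coordinate $i$ is satisfied. Go to $(i+1,S+i)$ if $V_i(x)=0$, and to $(i+1,S)$ otherwise.
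2. *Bad exit at $i$.* We have $x_i\in\{0,1\}$, and $D^i_S(x)$ points strictly out of $K$ in coordinate $i$. Go to $(i-1,S\setminus\{i-1\})$.
3. *Bad exit at $j\in S$.* The same happens in coordinate $j$. Go to $(i,S-j)$.
4. *Middling exit at $j\in[i-1]\setminus S$.* We have $V_j(x)=0$, and $\nabla V_j(x)^\top D^i_S(x)$ is positive with $x_j=0$ or negative with $x_j=1$. Go to $(i,S+j)$.

The rules are also checked at the first instant of each epoch, except that Rule 1 is skipped at that instant if the epoch was entered by Rule 2.

**Remark 1.** This exception is implicit in the pseudocode of [DGSZ22] and is built into its analysis. There the algorithm steps down past the coordinates that cannot move, and then travels for a positive time (its Definitions 6–8). Without the exception, a backtracking step would be undone at once (Example 1).

### 3.2 Assumptions and Main Theorem

Let
$$C^i_S=\{x\in K:\ V_s(x)=0\text{ for }s\in S,\quad x_j\in\{0,1\}\text{ for }j\notin S+i\}.$$
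Fix $\sigma_{\min}>0$. We assume the following for every $(i,S)$ and every $x\in C^i_S$.

**Assumption 1.** The $|S|$ singular values of $J_{S,S+i}(x)$ are at least $\sigma_{\min}$.

**Assumption 2.** At most one $j\in S+i$ has $x_j\in\{0,1\}$.

**Assumption 3.** If $j\in S+i$ and $x_j\in\{0,1\}$, then every nonzero tangent vector $d$ at $x$ has $d_j\ne0$.

These follow from the assumptions with the same numbers in [DGSZ22]. The second and third are imposed there for all $i\notin S$. The first requires there that the singular values of $J_{S,S}(x)$ lie in $(\sigma_{\min},\sigma_{\max})$ whenever $V_s(x)=0$ for all $s\in S$. It implies ours because $J_{S,S+i}J_{S,S+i}^\top\succeq J_{S,S}J_{S,S}^\top$. Ours is a quantitative form of the condition that the direction be uniquely defined, which is how [KKV26] state the assumption.

**Theorem 1.** *Under Assumptions 1–3, STON'R is well defined and stays in $K$. After finitely many epochs it stops at a solution of $\mathrm{VI}(V,K)$, at a time*
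$$T\le\bar T:=n^{3/2}\Big(3+\frac{nL}{2\sigma_{\min}}\Big)^{n}.$$

This contains Theorem 1 of [DGSZ22], where $\bar T$ is unspecified and may also depend on $\sigma_{\max}$ and $\Lambda$.

### 3.3 Sketch of Proof of Theorem 1

Epoch $(i,S)$ travels along a *ridge*, a part of $C^i_S$ cut out by inequalities. A non-solution at which one of these inequalities is tight is a *corner*.

1. At each corner other than the origin, exactly one ridge ends and exactly one begins. The rules switch from the former to the latter.
2. The trajectory can therefore be retraced uniquely. No ridge ends at the origin, so no point is visited twice. Corners are finite in number, so epochs are too.
3. At every moment some coordinate moves with speed at least $1/\sqrt n$. Within a small cell, a coordinate cannot take the same value at two such moments. This bounds the time spent in the cell.

The full proof is in Appendices B–F. The examples in Appendix A are not needed for it.

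# Appendix

## A 2-d Examples

Both examples satisfy the assumptions as stated in [DGSZ22].

**Example 1 (backtracking).** Let $V(x)=(x_1+x_2-\frac12,\ 1)$. The trajectory is the polygonal path
$$(0,0)\to(0,\tfrac12)\to(\tfrac12,0)\to(1,0)\to(1,1).$$
At $(\frac12,0)$, Rule 2 leads from epoch $(2,\{1\})$ to epoch $(1,\emptyset)$. Coordinate 1 is satisfied there. If Rule 1 were not skipped, these two epochs would alternate forever without moving.

**Example 2 (many pivots).** For an integer $N\ge2$, let $V(x)=(N^{-2}\cos(\pi Nx_2)-x_1,\ 1)$. For every $N$ we may take $\sigma_{\min}=\frac12$, $\sigma_{\max}=\Lambda=2$ and $L=\pi^2$. After its first epoch, STON'R climbs the curve $x_1=\max\{0,N^{-2}\cos(\pi Nx_2)\}$ and changes epoch at each of the $N$ zeros of the cosine. These points are pivots in the sense of [DGSZ22, Definition 4]. So the bound on the number of pivots in Appendix E of that paper, which is independent of $N$, fails for large $N$.

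## B Proof of Theorem 1

### B.1 Helpful Definitions and Lemmas

Let $M_S(x)$ be the $n\times n$ matrix whose $j$-th row is $-\nabla V_j(x)^\top$ if $j\in S$, and the unit vector $e_j^\top$ otherwise. Put $\Delta_S=\det M_S$. Let $a^i_S(x)$ be the vector of cofactors of row $i$, so that for all $u\in\mathbb R^n$,
$$u^\top a^i_S=\det\big(M_S\text{ with row }i\text{ replaced by }u^\top\big).\tag{1}$$

**Lemma 1.** *The vector $a^i_S$ is tangent at every point of $K$ and is nonzero on $C^i_S$. The direction $D^i_S$ is defined exactly where $a^i_S\ne0$, and equals $a^i_S/\|a^i_S\|$. Moreover,*
$$(a^i_S)_i=\Delta_S,\qquad \nabla V_i^\top a^i_S=-\Delta_{S+i},\qquad \nabla V_j^\top a^i_S=(a^i_{S+j})_j\quad\text{for }j\in[i-1]\setminus S.\tag{2}$$

**Definition 3.** The *slacks* of $(i,S)$ are the functions
$$V_i(x),\qquad x_j(1-x_j)\ \text{ for }j\in S+i,\qquad (2x_j-1)V_j(x)\ \text{ for }j\in[i-1]\setminus S.$$
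The *rate* of a slack is its derivative in the direction $a^i_S$. The *ridge* $R^i_S$ is the compact set of points $x\in C^i_S$ at which all slacks are nonnegative and $x_j=0$ for all $j>i$.

A *corner* is a non-solution that lies on a ridge one of whose slacks vanishes there. A ridge *begins* (respectively *ends*) at one of its points if exactly one of its slacks vanishes there, and that slack has positive (respectively negative) rate.

On $R^i_S$, Rule 1 requires $V_i(x)=0$ or $x_i=1$. The conditions of Rules 2–4 say precisely that the corresponding slack of the second or third kind vanishes with negative rate. In particular, where all slacks are positive, no rule applies and the point is not a solution.

**Lemma 2.** *Let $x$ be a non-solution that lies on some ridge.*

- *If $x$ is not a corner, it lies on exactly one ridge.*
- *If $x\ne0$ is a corner, it lies on exactly two ridges. One ends at $x$ and the other begins at $x$.*
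- *If $x=0$, it lies on exactly one ridge, which begins at $x$.*

**Lemma 3.** *Let $x$ be a non-solution. Suppose that STON'R is being initialized at $x=0$, or has traveled to $x$ in an epoch whose ridge ends at $x$. Then it passes, in finitely many steps and without moving, to the epoch whose ridge begins at $x$. That epoch does not exit at its first instant.*

**Lemma 4.** *There are finitely many corners.*

### B.2 Main Steps of the Proof

We may assume that the origin is not a solution.

**Step 1: STON'R follows ridges.** Suppose that epoch $(i,S)$ sets off from a corner at which $R^i_S$ begins. By Lemma 3, this happens at time $0$.

The entries of $a^i_S$ are polynomials in those of $J$, so $a^i_S$ is Lipschitz. Extend it to $\mathbb R^n$ by composing with the projection onto $K$. Then $a^i_S/\|a^i_S\|$ is Lipschitz near the compact set $R^i_S$. By Picard–Lindelöf, its integral curves are unique in both time directions and can be continued for as long as they stay in $R^i_S$.

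The motion preserves $x_j$ for $j\notin S+i$, and while in $K$ it preserves $V_s$ for $s\in S$. So it stays in $K$, and on the ridge, as long as the slacks are nonnegative. Since the ridge begins at the starting point, all slacks are positive at small positive times. The epoch therefore continues until a slack next vanishes, or forever. Call this stretch of the trajectory a *leg*.

If the leg finishes at a solution, Rule 1 applies and STON'R stops. If it finishes elsewhere, it does so at a corner, where the vanishing slack has rate at most $0$. By Lemma 2 the ridge ends there, and by Lemma 3 a new leg starts.

Let $T\in(0,\infty]$ be the total duration of the legs. They form a continuous path $x(t)$, $0\le t<T$, of non-solutions.

**Step 2: No point is visited twice.** For $t>0$, Lemma 2 shows that the point $x(t)$ determines the ridge along which the path arrives. It is the only ridge containing $x(t)$ or, at a corner, the only ridge ending there.

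Suppose that $x(t)=x(t+h)$ for some $h>0$, and for this $h$ take the least such $t$. If $t>0$, both visits arrive along the same ridge. Backward uniqueness then gives $x(t-\eta)=x(t+h-\eta)$ for small $\eta>0$, contradicting minimality. If $t=0$, the path arrives at the origin at time $h$. This is impossible, since the origin is a corner at which no ridge ends.

So the path is injective. Every leg starts at a corner, so by Lemma 4 there are finitely many legs.

**Step 3: $T\le\bar T$.** Let $q=\lfloor nL/(2\sigma_{\min})\rfloor+1$. Partition $[0,1]$ into $\{0\}$, $\{1\}$ and $q$ intervals of length $1/q$. Taking products partitions $K$ into $(q+2)^n$ cells of diameter at most $\sqrt n/q$. For a cell $Q$ and $j\in[n]$, let
$$E_{Q,j}=\{t\in(0,T):\ x(t)\in Q,\ \ x(t)\text{ is not a corner},\ \ |\dot x_j(t)|\ge1/\sqrt n\}.$$
The path has unit speed, so these Borel sets cover all but finitely many times.

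We claim that $t\mapsto x_j(t)$ is injective on $E_{Q,j}$. Suppose that $t\ne t'$ belong to this set and $x_j(t)=x_j(t')$. Put $u=x(t')-x(t)$, which is nonzero by Step 2, and $d=\dot x(t)$.

Inside a leg of epoch $(i,S)$, the coordinates lying in $(0,1)$ are exactly those in $S+i$. So the cell determines $(i,S)$. Both points thus lie on the same ridge $R^i_S$, and $u$ is supported on $S+i$.

Since $u_j=0$, Cauchy–Schwarz gives $(u^\top d)^2\le(1-d_j^2)\|u\|^2$. Hence the component of $u$ orthogonal to $d$ has norm at least $\|u\|/\sqrt n$. Regard $u$ and $d$ as vectors indexed by $S+i$, so that $d$ spans the kernel of $J_{S,S+i}(x(t))$. Then
$$\frac{\sigma_{\min}}{\sqrt n}\|u\|\ \le\ \|J_{S,S+i}(x(t))\,u\|\ \le\ \frac L2\|u\|^2\ \le\ \frac{L\sqrt n}{2q}\|u\|.$$
The first inequality is Assumption 1. The second is Taylor's formula, because every $V_s$ with $s\in S$ vanishes at both points. We obtain $q\le nL/(2\sigma_{\min})$, a contradiction, which proves the claim.

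The function $x_j$ is piecewise $C^1$ and injective on $E_{Q,j}$. Writing $\lambda$ for Lebesgue measure, change of variables gives
$$\frac{\lambda(E_{Q,j})}{\sqrt n}\le\int_{E_{Q,j}}|\dot x_j(t)|\,dt=\lambda\big(x_j(E_{Q,j})\big)\le1.$$
Summing over $Q$ and $j$ yields $T\le n^{3/2}(q+2)^n\le\bar T$.

So there is a last leg, and it has finite duration. No leg follows it, so by Step 1 it finishes at a solution, where STON'R stops. ∎

## C Proof of Lemma 1

A vector is tangent exactly when it is orthogonal to the $n-1$ rows of $M_S$ other than row $i$. By (1), $a^i_S$ has this property. It is nonzero exactly when these rows are independent, and then it spans the tangent vectors. On $C^i_S$ the rows are independent by Assumption 1.

For a tangent vector $d$, put $u=d$ in (1) and expand along the rows $e_j^\top$, $j\notin S+i$. What remains is the transpose of the matrix of Definition 2, with $|S|$ rows negated. So the determinant in Definition 2 equals $(-1)^{|S|}d^\top a^i_S$, and the sign condition reads $d^\top a^i_S>0$. This proves the statement about $D^i_S$.

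The first two identities in (2) are (1) with $u=e_i$ and $u=-\nabla V_i$. In the third, the two sides are determinants that differ only in rows $j$ and $i$. These rows are $(e_j^\top,\nabla V_j^\top)$ on the left and $(-\nabla V_j^\top,e_j^\top)$ on the right. One swap and one change of sign turn one pair into the other. ∎

## D Proof of Lemma 2

Let $\ell$ be the first unsatisfied coordinate at $x$. Let $k$ be the last index with $x_k>0$, with $k=0$ if $x=0$. Put
$$Z=\{j<\ell:V_j(x)=0\},\qquad F=\{j:0<x_j<1\}.$$
On $R^i_S$ all coordinates below $i$ are satisfied, so Definition 3 can be rewritten as
$$x\in R^i_S\iff k\le i\le\ell,\quad V_i(x)\ge0,\quad F\cap[i-1]\subseteq S\subseteq Z.\tag{3}$$

By hypothesis, some pair $(i,S)$ satisfies (3). If $i=\ell$ then $V_\ell(x)\ge0$, and if $i<\ell$ then $x_\ell=0$. Since $\ell$ is unsatisfied, $V_\ell(x)>0$ in both cases. Also $F\subseteq Z+\ell$, because $k\le\ell$ and a satisfied coordinate $j\in F$ has $V_j(x)=0$. Hence $x\in R^\ell_Z$.

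The slacks of this ridge that vanish at $x$ are the functions $x_j(1-x_j)$ with $j\in(Z+\ell)\setminus F$. By Assumption 2 there is at most one such $j$.

If there is none, then $F=Z+\ell$ and $k=\ell$. So (3) allows only $(\ell,Z)$, and $x$ is neither a corner nor the origin.

Otherwise $x$ is a corner, and the one vanishing slack of $R^\ell_Z$ has rate
$$\rho=(1-2x_j)\,(a^\ell_Z)_j,$$
which is nonzero by Assumption 3. For $x\ne0$, it remains to show that exactly one other ridge contains $x$, and that it has a single vanishing slack, of rate $-\rho$.

**Case 1: $j\in Z$.** Here $F=(Z-j)+\ell$ and $k=\ell$. The only other pair allowed by (3) is $(\ell,Z-j)$. Its slacks are those of $(\ell,Z)$, with $x_j(1-x_j)$ replaced by $(2x_j-1)V_j$. This slack vanishes at $x$, and its rate is $-\rho$ by the third identity in (2).

**Case 2: $j=\ell$.** Since $\ell$ is unsatisfied and $V_\ell(x)>0$, we have $x_\ell=0$. So $k<\ell$, $F=Z\subseteq[k]$, and $\rho=\Delta_Z$ by (2). Every $m$ with $k<m<\ell$ is satisfied, has $x_m=0$ and lies outside $Z$. Hence $V_m(x)<0$, and (3) excludes $i=m$.

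If $x=0$, no other pair is left. Also $Z=\emptyset$, so $\rho=1$ and the ridge begins at $x$.

If $x\ne0$, then $V_k(x)\ge0$, because $k$ is satisfied and $x_k>0$. So (3) allows exactly one other pair, $(k,Z-k)$. Its slacks for coordinates below $k$ are shared with $(\ell,Z)$ and are positive. The remaining two are $V_k$ and $x_k(1-x_k)$.

- If $k\in Z$, then $0<x_k<1$ and only $V_k$ vanishes. By (2) its rate is $-\Delta_Z=-\rho$.
- If $k\notin Z$, then $x_k=1$ and only $x_k(1-x_k)$ vanishes. By (2) its rate is $-(a^k_Z)_k=-\Delta_Z=-\rho$. ∎

## E Proof of Lemma 3

If $x=0$, its first unsatisfied coordinate $\ell$ has $V_\ell(0)>0$, so $0\in R^\ell_\emptyset$. Thus in either situation $x$ is a corner, and we use the notation and cases of Appendix D. Rules 2–4 do not apply at $x$ on the ridge that begins there. So it suffices to reach the epoch of that ridge with Rule 1 failing or skipped.

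**Case 1.** Rule 1 fails in both epochs, since $\ell$ is unsatisfied. If $\rho<0$, Rule 3 leads from $(\ell,Z)$ to $(\ell,Z-j)$. If $\rho>0$, Rule 4 leads from $(\ell,Z-j)$ to $(\ell,Z)$.

**Case 2 with $\rho>0$.** The current epoch is $(k,Z-k)$, or $(1,\emptyset)$ if $x=0$. All coordinates below $\ell$ are satisfied. So Rule 1 applies repeatedly until the epoch is $(\ell,Z)$, where it fails.

**Case 2 with $\rho<0$.** The current epoch is $(\ell,Z)$, where Rule 1 fails. For $k<m\le\ell$ we have $x_m=0$ and $(a^m_Z)_m=\Delta_Z<0$. So Rule 2 applies repeatedly until the epoch is $(k,Z-k)$, and Rule 1 is skipped after each of these steps. ∎

## F Proof of Lemma 4

By Appendix D, every corner lies in one of the finitely many compact sets
$$\{x\in C^i_S:x_j\in\{0,1\}\},\qquad j\in S+i.$$
Suppose that one of them is infinite. Then it contains points $x^r\to x$, with $x^r\ne x$, such that $(x^r-x)/\|x^r-x\|$ converges to a unit vector $d$.

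Coordinate $j$ and the coordinates outside $S+i$ take values in $\{0,1\}$. They are therefore eventually constant along the sequence, and $d$ vanishes on them. For $s\in S$, the equalities $V_s(x^r)=V_s(x)=0$ give $\nabla V_s(x)^\top d=0$. So $d$ is a nonzero tangent vector with $d_j=0$, contradicting Assumption 3. ∎
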